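# A Change of Measure Approach to Dimension-Free Error Bounds for Smoothed Max-Cut Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strict complementarity gives a semidefinite program a quadratic error bound, but the resulting constants deteriorate with the dimension. We show that for Max-Cut type programs this deterioration disappears after a small random perturbation. Start from any cost matrix, and perturb the cost and the right hand side by noise of relative size $\sigma\ge n^{-c}$. With probability $1-e^{-cn}$, the mean squared entrywise error of every feasible matrix is at most $\sigma^{-O(1)}$ times its normalized suboptimality. This constant does not depend on $n$, and no instance has a better dependence on $n$. The solution also obeys a dimension-free Lipschitz sensitivity bound. For fixed $\sigma$ its rank is $O(\sqrt{n/\log n})$, below the Barvinok–Pataki bound. The proof has three ingredients: the density of the dual slack on the central path, eigenvalue repulsion at the spectral edge, and a random deformation of the eigenvectors.

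## 1 Introduction

Let $C$ be a symmetric $n\times n$ matrix and let $b\in[1,2]^n$. We study the semidefinite program (SDP)

$$
\text{minimize } \langle C,X\rangle\quad\text{subject to}\quad \operatorname{diag}(X)=b,\quad X\succeq0. \tag{$\mathcal P$}
$$

For $b=\mathbf 1$ this is the Max-Cut relaxation [GW95]. Write $X_\star$ for a solution, $p_\star$ for the optimal value, and $\epsilon_{\rm opt}(X)=\langle C,X\rangle-p_\star$.

The feasible set has Frobenius diameter of order $n$. If $\|C\|_{\rm op}=O(1)$, the objective varies by $O(n)$ on it. We call a bound *dimension-free* if $n$ disappears from it in these units, and we seek two such bounds.

- **Error bound:** for every feasible $X$,
$$
\frac1{n^2}\|X-X_\star\|_F^2\le K\,\frac{\epsilon_{\rm opt}(X)}{n}. \tag{ERB}
$$
- **Sensitivity of the solution:** for every solution $X'$ of the problem with data $(C',b')$,
$$
\frac1n\|X'-X_\star\|_F\le K\big(\|C'-C\|_F+\|b'-b\|_\infty\big). \tag{SSB}
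$$

**Importance of the constant.** Ding and Udell [DU20] derive a quadratic error bound from strict complementarity, with an explicit constant. They observe that their condition number can grow with $n$, and that the bound is numerically looser for SDP than for LP or SOCP. The growth matters because scalable solvers return points with $\epsilon_{\rm opt}\le\varepsilon n$ for a moderate $\varepsilon$. At fixed $\varepsilon$, a bound of the form (ERB) becomes vacuous if $K$ grows with $n$.

**Our contribution.** We prove that (ERB) and (SSB) hold with $K=\sigma^{-O(1)}$ after a random perturbation of size $\sigma$ of an *arbitrary* instance. The constraint map is not perturbed. The bounds are global and fail with exponentially small probability. They involve neither the smallest nonzero eigenvalue of the dual slack nor that of $X_\star$. Table 1 summarizes the results.

| | From strict complementarity | This paper, $\sigma$ fixed |
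|---|---|---|
| $K$ in (ERB) | at least $c\sqrt n$ (Remark 2) | $O(1)$, optimal (Remark 1) |
| Sensitivity | local, instance-dependent constant | Lipschitz, constant $O(1)$ |
| Rank of a unique solution | at most $\sqrt{2n}$ | $O(\sqrt{n/\log n})$ |

*Table 1: Dependence on the dimension when $\|C\|_{\rm op}=O(1)$.*

**Paper organization.** Section 2 defines the model and proves the main result, Theorem 1. Sections 3 and 4 deduce (ERB) and (SSB). Section 5 discusses earlier work and limitations. Two auxiliary lemmas are proved in the appendices.

**Notation.** We write $\mathbf S^n$ for the symmetric matrices, $\|\cdot\|_*$ for the nuclear norm, and $\circ$ for the entrywise product. The matrix $\operatorname{off}(A)$ is $A$ with its diagonal set to zero, and $\operatorname{sym}(A)=(A+A^\top)/2$. The rows of $A$ indexed by $\mathcal I$ form $A_{\mathcal I}$, and $A_{\mathcal J\mathcal I}$ is the block with rows $\mathcal J$ and columns $\mathcal I$.

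The letters $c$ and $L$ denote small and large positive absolute constants, and $K$ denotes a quantity of the form $\sigma^{-L}$. Unless subscripted, they may change from line to line. We set $h=n^{-1/2}$ and $\eta=n^{-2/5}$.

## 2 The change of measure approach

### 2.1 The smoothed model

The dual of ($\mathcal P$) is

$$
\text{maximize } b^\top y\quad\text{subject to}\quad C-\operatorname{Diag}(y)\succeq0. \tag{$\mathcal D$}
$$

Both problems are strictly feasible. A feasible pair $(X_\star,y_\star)$ is therefore optimal exactly when the slack $S_\star=C-\operatorname{Diag}(y_\star)$ satisfies $S_\star X_\star=0$.

**Definition 1 (Smoothed instance).** Let $C_0\in\mathbf S^n$ satisfy $\|C_0\|_{\rm op}\le1$. Let $n^{-c_0}\le\sigma\le1/2$, where $c_0$ is a sufficiently small absolute constant. A *smoothed instance* has cost $C=C_0+\sigma G$. Here $G$ is symmetric with zero diagonal and independent $N(0,1/n)$ entries above the diagonal. The vector $b\in[1,2]^n$ is independent of $G$ and has a density bounded by $\sigma^{-n}$.

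The range of $\sigma$ forces $n\ge2^{1/c_0}$, so we may assume that $n$ exceeds any given absolute constant. Recall also that $\|G\|_{\rm op}\le3$ with probability at least $1-e^{-cn}$.

**Relation to Max-Cut.** Take the $b_i$ independent and uniform on $[1,1+\sigma]$. Substituting $X_{ij}=\sqrt{b_ib_j}\,\tilde X_{ij}$ turns ($\mathcal P$) into the Max-Cut SDP with cost $\tilde C_{ij}=\sqrt{b_ib_j}\,C_{ij}$. When $\|G\|_{\rm op}\le3$ we have $\|\tilde C-C_0\|_{\rm op}\le L\sigma$. Our bounds thus also apply to Max-Cut itself, under this perturbation of the weights.

### 2.2 Defining the change of measure approach

The off-diagonal entries of the slack are Gaussian, but its diagonal depends on them in a complicated way. We will dominate the law of the slack, at a cost of $K^n$, by a measure in which the diagonal is free and only the eigenvalues are reweighted. We then show that ill-conditioned slacks have small enough mass under this measure to absorb that cost.

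#### 2.2.1 From optimality to a density: the central path

Fix $\mu\in(0,1]$; no constant below depends on $\mu$. Let $S\succ0$ be the central path slack for the cost $C/\sigma$:

$$
\operatorname{off}(S)=\operatorname{off}(C/\sigma),\qquad X:=\mu S^{-1},\qquad \operatorname{diag}(X)=b.
$$

Its diagonal is the unique minimizer of $\sum_ib_iS_{ii}-\mu\log\det S$.

Put $N(S)=\operatorname{off}(S-C_0/\sigma)$. Let $\varphi(S)\propto\exp(-\frac n4\|N(S)\|_F^2)$ be the probability density of the off-diagonal entries, regarded as a function on $\mathbf S^n$. Integrating out those entries gives

$$
\int_{\|\operatorname{diag}S\|_1\le Rn}\varphi(S)\,dS=\frac{(2Rn)^n}{n!}\le(2eR)^n. \tag{1}
$$

For a fixed $S$ and a random symmetric $E$, expanding the square gives

$$
\mathbb E\log\varphi(S+E)\ge\log\varphi(S)-\frac n2\|N(S)\|_{\rm op}\|\mathbb EE\|_*-\frac n4\,\mathbb E\|E\|_F^2. \tag{2}
$$

Define

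$$
\mathcal S_R=\{S\succ0:\ \operatorname{tr}S\le Rn/\sigma,\ \ \mu\operatorname{tr}S^{-1}\le Rn,\ \ \|N(S)\|_{\rm op}\le R\}.
$$

If $\|G\|_{\rm op}\le3$, then our $S$ lies in $\mathcal S_8$, because

$$
\operatorname{tr}S\le\sum_ib_iS_{ii}=n\mu-\langle\operatorname{off}(S),X\rangle\le n+2n(3+2/\sigma).
$$

For $S\succ0$ with eigenvalues $s_1\le\dots\le s_n$, set

$$
k=k(S)=\#\{i:s_i\le h\},\qquad m=m(S)=\frac1n\sum_{j>k}\frac1{s_j},\qquad \omega_{ij}=\frac{\mu}{ns_is_j},
$$

$$
F(S)=\prod_{i\le j\le n}(1+\omega_{ij}),\qquad F_0(S)=\prod_{i\le j\le k}(1+\omega_{ij}).
$$

On $\mathcal S_{16}$ we have $\sum_i\omega_{ij}\le16/s_j$, and hence

$$
F\le e^{16nm}F_0. \tag{3}
$$

**Lemma 1.** The density of $S$ is at most $\sigma^{-n}e^{4nm+2k\sqrt n}\,F\varphi$.

*Proof.* The map $S\mapsto(\operatorname{off}(S),\operatorname{diag}(\mu S^{-1}))$ is injective on the positive definite matrices. Its Jacobian is block triangular, with absolute determinant $\det(\mu S^{-1}\circ S^{-1})>0$. It suffices to bound this determinant when $\operatorname{diag}(X)\in[1,2]^n$.

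Write $S^{-1}=B_0+B_1$, where $B_0=\sum_{i\le k}u_iu_i^\top/s_i$ and the $u_i$ are unit eigenvectors of $S$. By the Schur product theorem,

$$
\mu S^{-1}\circ S^{-1}\preceq\mu B_0\circ B_0+2X\circ B_1.
$$

We use $\det(U+V)\le\det(I+U)\det(I+V)$ for $U,V\succeq0$. The second summand contributes

$$
\det(I+2X\circ B_1)\le e^{2\operatorname{tr}(X\circ B_1)}\le e^{4nm}.
$$

For the first, let $W$ have the columns $\sqrt{2-\delta_{ij}}\,u_i\circ u_j$ for $i\le j\le k$, and let $\Omega=\operatorname{Diag}(\omega_{ij})$. Then $\mu B_0\circ B_0=nW\Omega W^\top$. Moreover $WW^\top=Q\circ Q$, where $Q=\sum_{i\le k}u_iu_i^\top$. Thus

$$
\det(I+nW\Omega W^\top)\le\det\big(I+nW(I+\Omega)W^\top\big)\le\det(I+\Omega)\det(I+nQ\circ Q).
$$

Here $\det(I+\Omega)=F_0\le F$. Hadamard's inequality bounds the last determinant by $\prod_l(1+nQ_{ll}^2)\le e^{2k\sqrt n}$. ∎

#### 2.2.2 Moving the eigenvalues

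To show that a large cluster of small eigenvalues is unlikely, we spread it out at random. The displacement should have a small mean and variance, so that (2) costs little. It should also preserve, on average, the logarithmic distance to every other eigenvalue. These requirements are compatible because all the other eigenvalues lie on one side of the cluster.

**Lemma 2.** There is a random variable $t\in[-1,1]$ with density at most $L/\eta$ such that

$$
|\mathbb Et|\le Lh,\qquad \mathbb Et^2\le Lh,\qquad \mathbb E\log|s-t|\ge\log s-Lh\quad\text{for all }s>0.
$$

The construction is in Appendix A.

**Lemma 3 (Repulsion at the edge).** For every $0\le k\le n$,

$$
\int_{\mathcal S_{16}\cap\{k(S)=k\}}e^{5nm}F\varphi\,dS\le K^n\,n^{-k^2/50}.
$$

*Proof.* Write $S=O\operatorname{Diag}(s)O^\top$ with $s$ increasing. By Weyl's integration formula, $dS$ is a constant multiple of $\Delta(s)\,ds\,dO$. Here $\Delta(s)=\prod_{i<j}|s_i-s_j|$ and $dO$ is Haar measure.

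Fix $S$ in the domain of integration and put $\ell=\max(k,\lceil50\sqrt n\rceil)$. Let $t_1,\dots,t_k$ be independent copies of $t$. Define $S'=O\operatorname{Diag}(s')O^\top$ by

$$
s_i'=\begin{cases}t_i-h,& i\le k,\\ s_i-h,& k<i\le\ell,\\ s_i,& i>\ell.\end{cases}
$$

By (2) and Lemma 2,

$$
\mathbb E\log\varphi(S')\ge\log\varphi(S)-Ln\ell h\ge\log\varphi(S)-L(n+k^2).
$$

Next we bound $\mathbb E\log|s_i'-s_j'|$ from below for $i<j$.

- If $j\le k$, it is at least $\log\eta-L$, by the bound on the density of $t$.
- If $i\le k<j\le\ell$, it is at least $\log s_j-Lh\ge\log(s_j-s_i)-Lh$.
- If $i\le k$ and $j>\ell$, it is at least $\log(s_j+h)-Lh\ge\log(s_j-s_i)+h/(2s_j)-Lh$, since $s_j\ge h$.
- If $k<i\le\ell<j$, it equals $\log(s_j-s_i+h)\ge\log(s_j-s_i)+h/(2s_j)$.

All other differences are unchanged. The gains add up to

$$
\frac{\ell h}2\sum_{j>\ell}\frac1{s_j}\ge25\big(nm-(\ell-k)\sqrt n\big)\ge25nm-Ln.
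$$

Jensen's inequality and (3) now give

$$
e^{5nm}F(S)\varphi(S)\Delta(s)\le e^{L(n+k^2)}\eta^{-k(k-1)/2}\cdot F_0(S)\Delta(s_1,\dots,s_k)\cdot\mathbb E[\varphi(S')\Delta(s')]. \tag{4}
$$

The middle factor depends only on $s_1,\dots,s_k$, and the last factor does not depend on them. We integrate the two separately.

For the middle factor, which is absent if $k=0$, substitute $z_i=s_i-\mu/(ns_i)$. Then

$$
z_i-z_j=(s_i-s_j)(1+\omega_{ij}),\qquad dz_i=(1+\omega_{ii})\,ds_i,
$$

so the integrand becomes $\Delta(z)\,dz$. On $\mathcal S_{16}$ we have $\|z\|_1\le k\zeta$, where $\zeta=h+16/k$. This $\ell_1$ ball has volume at most $(2e\zeta)^k$. On it, $\Delta(z)\le(2\zeta)^{k(k-1)/2}$ by the AM–GM inequality. The integral is therefore at most $(2e\zeta)^{k(k+1)/2}$.

For the last factor, bound the joint density of the $t_i$ by $(L/\eta)^k$. The map $(t_1,\dots,t_k,s_{k+1},\dots,s_n)\mapsto s'$ is a translation. The last $n-k$ entries of $s'$ remain ordered, so each ordered spectrum arises at most $n^k$ times. Also $\|\operatorname{diag}S'\|_1\le\|s'\|_1\le17n/\sigma$. By Weyl's formula and (1), the integral is at most $(Ln/\eta)^kK^n$.

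Altogether, the integral in the lemma is at most

$$
K^ne^{Lk^2}n^k(\zeta/\eta)^{k(k+1)/2}.
$$

If $k\ge n^{9/20}$, then $\zeta/\eta\le17n^{-1/20}$ and the claim follows. If $k<n^{9/20}$, then all factors involving $k$ are $e^{O(k^2\log n)}\le e^n$. They are absorbed in $K^n$, as is $n^{k^2/50}$. ∎

**Corollary 1.** For a suitable $L_1$, with probability at least $1-e^{-cn}$ the slack $S$ lies in

$$
\mathcal T=\Big\{S\in\mathcal S_8:\ m\le L_1\log(1/\sigma),\ \ k^2\le L_1n\frac{\log(1/\sigma)}{\log n}\Big\}.
$$

On $\mathcal T$ its density is at most $K^nF\varphi$. Moreover $\int_{\mathcal S_{16}}F\varphi\,dS\le K^n$.

*Proof.* Lemmas 1 and 3, with $2k\sqrt n\le n+k^2$, give $\mathbb E[\mathbf 1_{\mathcal S_8}e^{nm}n^{k^2/100}]\le K^n$. Markov's inequality proves the first claim. The second follows from Lemma 1, and the third from summing Lemma 3 over $k$. ∎

We take $c_0\le1/(48L_1)$, so that $k^2\le n/48$ on $\mathcal T$.

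#### 2.2.3 Moving the eigenvectors

An error bound fails when some matrix $Z$ lives near the bottom of the spectrum of $S$ and has a small diagonal. We show that such matrices have many substantial rows (Lemma 4) and form a small family (Lemma 5). We then show that each fixed one is very unlikely to have a small diagonal (Lemma 6).

For $S\in\mathcal S_8$, let $\mathcal J(S)=\{i:S_{ii}\le80/\sigma\}$. This set omits at most $n/10$ indices. Since $\|\operatorname{off}(S)\|_{\rm op}\le6/\sigma$,

$$
\|S_{\mathcal J(S)}\|_{\rm op}\le86/\sigma. \tag{5}
$$

**Lemma 4.** For a suitable $K_1$, with probability at least $1-e^{-cn}$ the slack lies in $\mathcal S_8$ and is *spread*, in the following sense. Every $Z\in\mathbf S^n$ with $\|Z\|_F\ge1/2$ and $\|S_{\mathcal J(S)}Z\|_F\le1/K_1$ has at least $\lfloor n/4\rfloor$ rows of squared norm at least $1/(K_1n)$.

*Proof.* Consider disjoint sets $\mathcal I,\mathcal J$ with $|\mathcal I|=\lfloor n/4\rfloor$ and $|\mathcal J|\ge n/2$. For a fixed unit vector $u$, the vector $S_{\mathcal J\mathcal I}u$ is Gaussian with covariance $I/n$. For small $\alpha$, its norm is at most $2\alpha$ with probability at most $(L\alpha)^{n/2}$.

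The unit sphere of $\mathbf R^{\mathcal I}$ has an $(\alpha\sigma/6)$-net of size at most $(18/(\alpha\sigma))^{n/4}$, and there are at most $4^n$ pairs of sets. Take $\alpha=c\sigma$. By a union bound, with probability at least $1-e^{-cn}$ we have $S\in\mathcal S_8$ and $\|S_{\mathcal J\mathcal I}u\|_2\ge\alpha\|u\|_2$ for all $u,\mathcal I,\mathcal J$.

Given $Z$, let $\mathcal I$ index its $\lfloor n/4\rfloor$ largest rows, and put $\mathcal J=\mathcal J(S)\setminus\mathcal I$. By (5),

$$
\alpha\|Z_{\mathcal I}\|_F\le1/K_1+(86/\sigma)\|Z_{\mathcal I^c}\|_F.
$$

For large $K_1$ this forces $\|Z_{\mathcal I^c}\|_F\ge c\sigma^2$. Every row in $\mathcal I$ then has squared norm at least $c\sigma^4/n$. ∎

The next lemma plays the role of a net, with a probability measure in place of a finite set. Its proof is in Appendix B.

**Lemma 5.** Let $0<\varepsilon\le1\le M$. One can assign measurably to each $\Sigma\succ0$ a probability measure $\pi_\Sigma$ on $\mathbf S^n$ with the following property. Suppose that

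- $\Sigma$ has at most $k$ eigenvalues in $(0,h/2]$, and $\operatorname{tr}(\Sigma+hI)^{-1}\le Mn$;
- $Y=P-P'$ with $P,P'\succeq0$, $\|Y\|_F\le2$, and $\operatorname{tr}(P+P')\,\langle\Sigma,P+P'\rangle\le2\varepsilon^2/M$.

Then for every $n\times n$ matrix $\Gamma$ with $\|\Gamma\|_{\rm op}\le2$,

$$
\pi_\Sigma\Big\{Y':\ \|Y'-Y\|_F+\|\operatorname{diag}(\Gamma(Y'-Y)\Gamma^\top)\|_1\le L\varepsilon\Big\}\ge e^{-Ln}(\varepsilon/3)^{2k^2}.
$$

We need to vary $S$ while this family stays fixed. To do so we introduce an auxiliary matrix $\Gamma$, independent of $S$, such that $\Gamma-I$ has independent $N(0,1/(100n))$ entries. Let $\psi$ be its density and $\gamma_1^\top,\dots,\gamma_n^\top$ its rows. With probability at least $1/2$ we have $\|\Gamma-I\|_{\rm op}\le1/4$.

Put $\Sigma=\Gamma^\top S\Gamma$. In the coordinates $(\Sigma,\Gamma)$, the measure $F(S)\varphi(S)\psi(\Gamma)\,dS\,d\Gamma$ has density

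$$
q(\Sigma,\Gamma)=F(S)\,\varphi(S)\,\psi(\Gamma)\,|\det\Gamma|^{-(n+1)},\qquad S=\Gamma^{-\top}\Sigma\Gamma^{-1}.
$$

**Lemma 6.** Fix $\Sigma\succ0$, a matrix $Y\in\mathbf S^n$ with $\|Y\|_F\le3$, an index set $\mathcal I$, and $\varepsilon>0$. Let $\mathcal A(\Sigma,Y,\mathcal I,\varepsilon)$ be the set of $\Gamma$ such that $\|\Gamma-I\|_{\rm op}\le1/4$, $S\in\mathcal T$, $\mathcal I\subset\mathcal J(S)$, and

$$
\|Y\gamma_i\|_2^2\ge\frac1{2K_1n},\qquad|\gamma_i^\top Y\gamma_i|\le\frac\varepsilon n\qquad\text{for all }i\in\mathcal I.
$$

Then, with $K$ independent of $\varepsilon$,

$$
\int_{\mathcal A}q(\Sigma,\Gamma)\,d\Gamma\le K^n\varepsilon^{|\mathcal I|}\int_{S\in\mathcal S_{16}}q(\Sigma,\Gamma)\,d\Gamma.
$$

*Proof.* Let $\theta_0=c\sigma$. For $i\in\mathcal I$ let the $\theta_i$ be independent and uniform on $[-\theta_0,\theta_0]$, and set $\theta_i=0$ otherwise. Let $\Gamma_\theta$ have the rows $(e^{\theta_iY}\gamma_i)^\top$. With $\Theta=\operatorname{Diag}(\theta)$,

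$$
H:=\Gamma_\theta-\Gamma=\sum_{j\ge1}\Theta^j\Gamma Y^j/j!.
$$

Fix $\Gamma\in\mathcal A$. The first term has mean zero, and $\|Y^j\|_*\le3^j$ for $j\ge2$. Hence

$$
\|H\|_F\le L\theta_0,\qquad\|\mathbb EH\|_*\le L\theta_0^2.
$$

The same two bounds hold for $E=H\Gamma^{-1}$ and for $B=(I+E)^{-1}-I=-E+E^2(I+E)^{-1}$.

The slack attached to $(\Sigma,\Gamma_\theta)$ is $S_\theta=(I+B)^\top S(I+B)$. The nonzero rows of $B$ lie in $\mathcal I\subset\mathcal J(S)$. So for small $c$, (5) gives

$$
\|S_\theta-S\|_F\le1,\qquad\|\mathbb E(S_\theta-S)\|_*\le1.
$$

The ordered eigenvalues of $S_\theta$ and $S$ differ by a factor of at most two. In particular $S_\theta\in\mathcal S_{16}$. We now compare the factors of $q$.

- By (3), $F(S_\theta)\ge4^{-k^2}F_0(S)\ge K^{-n}F(S)$.
- By (2), $\mathbb E\log\varphi(S_\theta)\ge\log\varphi(S)-Ln$.
- Expanding the square gives $\mathbb E\log\psi(\Gamma_\theta)\ge\log\psi(\Gamma)-Ln$.
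- Since $\log|\det(I+E)|\le\operatorname{tr}E+\|E\|_F^2/2$, we have $\mathbb E\log|\det\Gamma_\theta|\le\log|\det\Gamma|+L$.

The linear map $\Gamma\mapsto\Gamma_\theta$ has Jacobian $J_\theta=\exp(\operatorname{tr}Y\sum_i\theta_i)$, whose logarithm has mean zero. By Jensen's inequality,

$$
q(\Sigma,\Gamma)\le K^n\,\mathbb E[q(\Sigma,\Gamma_\theta)J_\theta].
$$

Integrating over $\mathcal A$ and substituting $\Gamma'=\Gamma_\theta$ gives

$$
\int_{\mathcal A}q\,d\Gamma\le K^n\int_{S'\in\mathcal S_{16}}q(\Sigma,\Gamma')\,\mathbb P_\theta(\Gamma'_{-\theta}\in\mathcal A)\,d\Gamma',
$$

where $S'$ is the slack attached to $(\Sigma,\Gamma')$.

For a fixed row $\gamma$, the function $f(u)=(e^{uY}\gamma)^\top Y(e^{uY}\gamma)$ is nondecreasing, with $f'(u)=2\|Ye^{uY}\gamma\|_2^2$. The set where $|f|\le\varepsilon/n$ and $f'\ge1/(K_1n)$ therefore has length at most $2K_1\varepsilon$. Thus $\mathbb P_\theta(\Gamma'_{-\theta}\in\mathcal A)\le(K_1\varepsilon/\theta_0)^{|\mathcal I|}$. ∎

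We can now prove the main result.

**Theorem 1.** There are absolute constants $c,L>0$ such that the following holds with $K=\sigma^{-L}$. With probability at least $1-e^{-cn}$, a smoothed instance has $\|C\|_{\rm op}\le3$ and an optimal slack $S_\star$ with these properties.

1. For all $P,P'\succeq0$,
$$
\|P-P'\|_F\le K\Big(\|\operatorname{diag}(P-P')\|_1+\sqrt{\operatorname{tr}(P+P')\,\langle S_\star,P+P'\rangle}\Big). \tag{6}
$$
2. At most $L\sqrt{n\log(1/\sigma)/\log n}$ eigenvalues of $S_\star$ are smaller than $\sigma/\sqrt n$.

*Proof.* We first prove (6) for the central path slack $S$. Put $M=1+2L_1\log(1/\sigma)$ and $\delta=\varepsilon/\sqrt M$, where $\varepsilon$ is a power of $\sigma$ chosen below. Let $\mathcal B$ be the set of spread $S\in\mathcal T$ that violate (6) with the constant $1/\delta$. For $S\in\mathcal B$ there is $Z=P-P'$, with $P,P'\succeq0$, such that

$$
\|Z\|_F=1,\qquad\|\operatorname{diag}Z\|_1\le\delta,\qquad\operatorname{tr}(P+P')\,\langle S,P+P'\rangle\le\delta^2.
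$$

We have $\|S^{1/2}P\|_F^2\le\operatorname{tr}(P)\langle S,P\rangle$, and likewise for $P'$. By Cauchy–Schwarz, $\|S^{1/2}Z\|_F\le\delta$.

Suppose also that $\|\Gamma-I\|_{\rm op}\le1/4$. The eigenvalues of $\Sigma$ are at least $9/16$ times those of $S$. Lemma 5 therefore applies to $Y=\Gamma^{-1}Z\Gamma^{-\top}$, with $k^2\le n/48$. Take any $Y'$ in the set that it provides, and put $Z'=\Gamma Y'\Gamma^\top$. Using (5),

$$
\|Z'-Z\|_F\le L\varepsilon,\qquad\|\operatorname{diag}Z'\|_1\le L\varepsilon,\qquad\|S_{\mathcal J(S)}Z'\|_F\le L\varepsilon/\sigma.
$$

If $\varepsilon\le c\sigma/K_1$, then $\|Y'\|_F\le3$ and $Z'$ has $\lfloor n/4\rfloor$ rows of squared norm at least $1/(K_1n)$. Discard those outside $\mathcal J(S)$. Also discard the at most $n/20$ indices with $|Z'_{ii}|>L_2\varepsilon/n$, for a suitable $L_2$. A set $\mathcal I$ of $\lceil n/12\rceil$ indices remains. Since $Z'e_i=\Gamma Y'\gamma_i$ and $Z'_{ii}=\gamma_i^\top Y'\gamma_i$, we get $\Gamma\in\mathcal A(\Sigma,Y',\mathcal I,L_2\varepsilon)$.

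We have shown that

$$
\mathbf 1\{S\in\mathcal B,\ \|\Gamma-I\|_{\rm op}\le\tfrac14\}\le e^{Ln}\varepsilon^{-n/24}\sum_{|\mathcal I|=\lceil n/12\rceil}\int_{\|Y'\|_F\le3}\mathbf 1\{\Gamma\in\mathcal A(\Sigma,Y',\mathcal I,L_2\varepsilon)\}\,\pi_\Sigma(dY').
$$

Integrate this against $q$, first over $\Gamma$ using Lemma 6, and then over $\Sigma$. Corollary 1 gives

$$
\mathbb P(S\in\mathcal B)\le K^n\int_{\mathcal B}F\varphi\,dS\le K^n\varepsilon^{n/12-n/24}\int_{\mathcal S_{16}}F\varphi\,dS\le K^n\varepsilon^{n/24}.
$$

The last $K$ does not depend on $\varepsilon$. So $\varepsilon=\sigma^{L}$, with $L$ large enough, makes this probability at most $e^{-n}$.

Thus, for each $\mu$, with probability at least $1-e^{-cn}$ we have $\|G\|_{\rm op}\le3$, $S\in\mathcal T$, and (6) with $S$ in place of $S_\star$. By Fatou's lemma, with at least the same probability this holds for infinitely many $\mu\in\{1,\frac12,\frac13,\dots\}$. The corresponding pairs $(X,\sigma S)$ are bounded. Any limit point $(X_\star,S_\star)$ is feasible with $S_\star X_\star=0$, and hence optimal. Inequality (6) and the bound on $k(S)$ pass to the limit. ∎

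## 3 Application: error bounds

Write $X=X_+-X_-$ for the decomposition of $X\in\mathbf S^n$ into its positive and negative parts. We combine the three error metrics of [DU20] into the normalized residual

$$
\mathcal R(X)=\frac{|\epsilon_{\rm opt}(X)|}n+\frac{\|\operatorname{diag}(X)-b\|_2}{\sqrt n}+\frac{\|X_-\|_F}{\sqrt n}.
$$

**Corollary 2.** On the event of Theorem 1, the solution $X_\star$ is unique and has rank at most $L\sqrt{n\log(1/\sigma)/\log n}$. The bound (ERB) holds for every feasible $X$. More generally,

$$
\frac1n\|X-X_\star\|_F\le K\big(\sqrt{\mathcal R(X)}+\mathcal R(X)\big)\qquad\text{for all }X\in\mathbf S^n.
$$

*Proof.* For feasible $X$, apply (6) with $P=X$ and $P'=X_\star$. The diagonal term vanishes, the trace is at most $4n$, and $\langle S_\star,X+X_\star\rangle=\epsilon_{\rm opt}(X)$. This gives (ERB) and uniqueness. The rank bound follows from $S_\star X_\star=0$.

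The same identity gives $\operatorname{Diag}(y_\star)X_\star^{1/2}=CX_\star^{1/2}$. Taking Frobenius norms,

$$
\|y_\star\|_2^2\le\|C\|_{\rm op}^2\operatorname{tr}X_\star\le18n,\qquad\text{so}\qquad\|S_\star\|_F\le L\sqrt n. \tag{7}
$$

For general $X$ it follows that

$$
\langle S_\star,X_+\rangle=\epsilon_{\rm opt}(X)-y_\star^\top(\operatorname{diag}(X)-b)+\langle S_\star,X_-\rangle\le Ln\mathcal R(X).
$$

Also $\|\operatorname{diag}(X_+)-b\|_1\le n\mathcal R(X)$, so $\operatorname{tr}X_+\le n(2+\mathcal R(X))$. Apply (6) with $P=X_+$ and $P'=X_\star$, and add $\|X_-\|_F$. ∎

**Remark 1 (Optimality).** Take any instance, and let $X=xx^\top$ with $x_i=\pm\sqrt{b_i}$ and independent uniform signs. Then $\mathbb E\|X-X_\star\|_F^2\ge n(n-1)$, while $\epsilon_{\rm opt}(X)\le4n\|C\|_{\rm op}$. The constant in (ERB) is therefore at least $1/(8\|C\|_{\rm op})$. Taking $C_0=0$ shows that a power of $1/\sigma$ is also unavoidable.

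**Remark 2 (The constant from strict complementarity).** Suppose that $\|C\|_{\rm op}\le3$, and that $X_\star$ is unique, strictly complementary and of rank $r$. For feasible $X$ with $\|X\|_{\rm op}\le B$, the coefficient of $\epsilon_{\rm opt}$ in [DU20, Table 1] is $8\kappa^2B/T$. Here $T$ is the smallest nonzero eigenvalue of $S_\star$. The number $\kappa-1$ is the inverse of the smallest singular value of $\operatorname{diag}$ on the matrices supported on $\ker S_\star$.

Testing on $X_\star$ gives $\kappa^2\ge\|X_\star\|_F^2/\|b\|_2^2\ge n/(4r)$. Uniqueness gives $r\le\sqrt{2n}$ [Bar95, Pat98], and then (7) gives $T\le L$. Covering the feasible set requires $B\ge n$. The coefficient is thus at least $cn^{3/2}$ on every such instance, whereas (ERB) has the coefficient $Kn$.

**Remark 3 (Constant rank recovers the solution).** By [MMMO17, Theorem 1], a second-order critical point $V\in\mathbf R^{n\times p}$ of the factorized Max-Cut problem has suboptimality at most $1/(p-1)$ times the range of the objective. After the rescaling of Section 2.1, (ERB) gives $n^{-2}\|VV^\top-X_\star\|_F^2\le K/p$ for $p\ge2$. So a rank independent of $n$ approximates the solution itself, in addition to its value.

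## 4 Application: sensitivity of solution

**Theorem 2.** On the event of Theorem 1, (SSB) holds for every $C'\in\mathbf S^n$, every $b'$ with $\|b'-b\|_\infty\le1$, and every solution $X'$ of the problem with data $(C',b')$.

*Proof.* Put $\beta=\|b'-b\|_\infty$ and $d=\|X'-X_\star\|_F$. Let $\Lambda=\operatorname{Diag}(\sqrt{b_i'/b_i})$, so that $\|\Lambda-I\|_{\rm op}\le\beta$. The matrix $\hat X=\Lambda X_\star\Lambda$ is feasible for the new problem, and $\|\hat X-X_\star\|_F\le6n\beta$. By $S_\star X_\star=0$ and (7),

$$
\langle S_\star,\hat X\rangle=\langle C-\operatorname{Diag}(y_\star),(\Lambda-I)X_\star(\Lambda-I)\rangle\le Ln\beta^2.
$$

The matrices $X'$ and $\hat X$ have the same diagonal, and $X'$ is optimal for $C'$. Hence

$$
\langle S_\star,X'-\hat X\rangle=\langle C,X'-\hat X\rangle\le\langle C-C',X'-\hat X\rangle\le\|C'-C\|_F(d+6n\beta).
$$

Inequality (6) with $P=X'$ and $P'=X_\star$ now gives

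$$
d^2\le K\big(n^2\beta^2+n\|C'-C\|_F(d+n\beta)\big).
$$

Solving for $d$ proves (SSB). ∎

## 5 Discussion

**Error bound.** Sturm [Stu00] proved the quadratic error bound under strict complementarity, and Ding and Udell [DU20] made its constant explicit. Strict complementarity holds for almost all data [AHO97, DIL16, DU21], but this does not control the constant. The argument of [DU20] treats $\ker S_\star$ and its complement separately, and multiplies the resulting losses. Inequality (6) treats the whole spectrum at once. It has the form of the robust null space properties used in low-rank recovery [KKRT16].

Smoothed analysis is due to Spielman and Teng [ST04]. Probabilistic studies of conic condition numbers and of the complexity of SDP include [DST11, AB15, P26]. To our knowledge, no dimension-free error bound was previously known around an arbitrary Max-Cut instance.

**Sensitivity of solution.** The sensitivity bound of [DU20] is Hölder with exponent $1/2$. Nayakkankuppam and Overton [NO99] obtain a local Lipschitz bound under uniqueness and strict complementarity. Both also allow the constraint map to vary, which we do not. Theorem 2 has a dimension-free constant and places no limit on the change in the cost.

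**Rank.** Smoothed analyses of the Burer–Monteiro method [BBJN18, CM22] also count small eigenvalues of a perturbed slack. They work at or above the Barvinok–Pataki threshold. Lemma 3 goes below it by using the fact that these eigenvalues lie at the edge of the spectrum. For purely random costs, Hastings [Has00] predicted the rank $n^{2/5}$. Ranks for random graphs and random costs are studied in [BN26, R26], and [R26] also addresses stability. Our bound is weaker than $n^{2/5}$, but it holds around every $C_0$.

**Techniques.** Lemma 1 is a Kac–Rice type change of variables. Cancelling first-order terms by a mean-zero deformation is familiar from proofs of the Mermin–Wagner theorem [Pfi81]. Lemma 5 combines Maurey's sampling argument [Pis81] with a PAC-Bayesian change of measure [McA99].

**Less noise?** We have not optimized the power of $\sigma$, and the constants make the result asymptotic. The randomness of $b$ enters only in Lemma 1, but we do not know how to remove it. In particular, the theorem does not cover $b=\mathbf 1$ with purely additive noise, or unweighted graphs. Extending it to these cases, or to other constraint maps, is left open.

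## A Proof of Lemma 2

The function $z+\mathrm i/\sqrt z$ maps the upper half-plane to itself and is asymptotic to $z$. Its reciprocal $g(z)=\sqrt z/(z^{3/2}+\mathrm i)$ is therefore the Cauchy transform of a probability measure. Stieltjes inversion identifies this measure as

$$
\nu=\frac23\delta_{-1}+\frac1\pi\frac{\sqrt x}{1+x^3}\mathbf 1_{x>0}\,dx.
$$

Its mean is zero, since $g(z)=1/z+O(|z|^{-5/2})$. Integrating $g$ gives $\int\log(z-x)\,\nu(dx)=\frac23\log(z^{3/2}+\mathrm i)$, because both sides are $\log z+o(1)$ at infinity. Taking real parts as $z\to s>0$,

$$
\int\log|s-x|\,\nu(dx)=\tfrac13\log(s^3+1)\ge\log s.
$$

Let $t_0=\eta ux$, where $x\sim\nu$ and $u$ is independent and uniform on $[1,2]$. Then $\mathbb Et_0=0$ and $\mathbb E\log|1-t_0/s|\ge0$ for all $s>0$. The variable $t_0$ is at least $-2\eta$. Its density is at most $L/\eta$ everywhere, and at most $L\eta^{3/2}v^{-5/2}$ at each $v>0$.

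Let $t$ be $t_0$ conditioned on $t_0\le1$, an event of probability at least $1/2$. The tail bound gives $|\mathbb Et|\le L\eta^{3/2}$ and $\mathbb Et^2\le L\eta^{3/2}$.

For the last property, put $\bar s=\max(s,\eta)$. The formula for the logarithmic potential gives

$$
\mathbb E\log|s-t_0|=\tfrac13\mathbb E\log(s^3+\eta^3u^3)\ge\log\bar s.
$$

Since $|s-t_0|/\bar s\le1+t_0/\eta$ when $t_0>1$,

$$
\mathbb E\log\frac{|s-t|}{\bar s}\ge-2\,\mathbb E\big[\log(1+t_0/\eta)\mathbf 1_{t_0>1}\big]\ge-L\eta^{3/2}\log n.
$$

Finally $\eta^{3/2}\log n=n^{-3/5}\log n\le Lh$. ∎

## B Proof of Lemma 5

Let $\Pi$ be the spectral projector of $\Sigma$ for the interval $(0,h/2]$, and put $A=\Sigma+hI$. We may assume $k=\operatorname{rank}\Pi$.

**The measure.** Choose $p$ uniformly from $\{0,\dots,n\}$. Choose $W$ uniformly from the Frobenius ball of radius 3 among symmetric matrices supported on the range of $\Pi$. Let $\xi_1,\xi_1',\dots,\xi_p,\xi_p'$ be independent $N(0,vA^{-1})$ vectors, where $v=\varepsilon\sqrt p/(Mn)$. Define $\pi_\Sigma$ as the law of

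$$
Y'=W+\frac1p\sum_{l=1}^p\operatorname{sym}(\xi_l\xi_l'^\top),
$$

with the sum omitted if $p=0$.

**Factoring $Y$.** Put $R_\pm=[P^{1/2},\pm P'^{1/2}]$, $U=(I+\Pi)R_+$ and $V=(I-\Pi)R_-$. Then

$$
Y=\Pi Y\Pi+\operatorname{sym}(UV^\top).
$$

With $a=\operatorname{tr}(P+P')$ and $w=\langle\Sigma,P+P'\rangle$, we have

$$
\|U\|_F^2\le4a,\quad\|A^{1/2}U\|_F^2\le4(w+ha),\quad\|V\|_F^2\le\min(a,2w/h),\quad\|A^{1/2}V\|_F^2\le3w.
$$

Both $\|A^{1/2}U\|_F^2\|V\|_F^2$ and $\|U\|_F^2\|A^{1/2}V\|_F^2$ are therefore at most $12aw\le24\varepsilon^2/M$.

Let $\tau=\|U\|_F\|V\|_F$. If $\tau\le\varepsilon$, set $p=0$. Otherwise set $p=\lceil\tau^2/\varepsilon^2\rceil$, and rescale $U,V$ by reciprocal factors so that $\|U\|_F^2=\|V\|_F^2=\tau$. Then

$$
\|A^{1/2}U\|_F^2+\|A^{1/2}V\|_F^2\le\frac{48\varepsilon^2}{M\tau}. \tag{8}
$$

Since $A\succeq hI$, this gives $\tau^2/\varepsilon^2\le24\sqrt n$, so $p\le n$.

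**A tilted measure.** Define $\pi'$ by three changes to the construction. Use this fixed $p$. Draw $W$ uniformly from the ball of radius $\varepsilon$ around $\Pi Y\Pi$. Add $(Ug_l,Vg_l)$ to $(\xi_l,\xi_l')$, where the $g_l$ are independent standard Gaussian vectors.

By convexity of relative entropy and (8), the Gaussian shifts cost at most

$$
\frac p{2v}\cdot\frac{48\varepsilon^2}{M\tau}=24n\,\frac{\varepsilon\sqrt p}\tau\le48n.
$$

Hence

$$
\mathrm{KL}(\pi'\|\pi_\Sigma)\le\log(n+1)+k^2\log(3/\varepsilon)+48n. \tag{9}
$$

**The error under $\pi'$.** The matrix $D=W-\Pi Y\Pi$ is uniform on a ball of radius $\varepsilon$ in dimension $k(k+1)/2$. It vanishes if $k=0$. Otherwise,

$$
\sum_i\mathbb E|\gamma_i^\top D\gamma_i|\le\frac{\varepsilon\sum_i\|\Pi\gamma_i\|_2^2}{\sqrt{k(k+1)/2}}\le6\varepsilon.
$$

If $p=0$, the remaining error $\operatorname{sym}(UV^\top)$ has nuclear norm at most $\varepsilon$, which bounds both error terms in the lemma by $L\varepsilon$.

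If $p\ge1$, the remaining error is $\operatorname{sym}(D')$, where $D'=\frac1p\sum_l\xi_l\xi_l'^\top-UV^\top$. The pairs $(\xi_l,\xi_l')$ are independent centered Gaussian vectors with $\mathbb E\xi_l\xi_l'^\top=UV^\top$. Both $\mathbb E\|\xi_l\|_2^2$ and $\mathbb E\|\xi_l'\|_2^2$ are at most $\tau+vMn\le2\varepsilon\sqrt p$. Centered jointly Gaussian scalars satisfy $\mathbb Ex^2x'^2\le3\,\mathbb Ex^2\,\mathbb Ex'^2$. Therefore $\mathbb E\|D'\|_F^2\le12\varepsilon^2$, and

$$
\sum_i\mathbb E|\gamma_i^\top D'\gamma_i|\le\sqrt{\frac3p}\sum_i\sqrt{\mathbb E(\gamma_i^\top\xi_1)^2\,\mathbb E(\gamma_i^\top\xi_1')^2}\le\sqrt{\frac3p}\,\|\Gamma\|_{\rm op}^2\cdot2\varepsilon\sqrt p\le L\varepsilon.
$$

By Markov's inequality, the set $\mathcal E$ in the lemma has $\pi'(\mathcal E)\ge1/2$. The data processing inequality gives

$$
\mathrm{KL}(\pi'\|\pi_\Sigma)\ge\tfrac12\log\frac1{\pi_\Sigma(\mathcal E)}-\log2.
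$$

Combining this with (9) proves the lemma. ∎
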